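\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tO}{\widetilde O}
\newcommand{\name}{MUREF}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{A multilevel gradient method with learned corrections\\ and near-optimal one-pass complexity under spectral decay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the cost of finding an $\epsilon$-stationary point of a nonconvex expected risk with bounded gradient variance, when the samples are black boxes. Variance reduction needs about $\epsilon^{-3}$ samples, which is optimal in general. We assume that gradient differences are linear in an unknown bounded feature vector of the sample, with coefficients that are Lipschitz in the Hilbert--Schmidt norm, and that the second moment of the features has eigenvalues at most $j^{-\alpha}$ for a given $\alpha\ge1$. We propose a one-pass multilevel method that never sees the features and learns its coarse corrections from past steps. Depending on its tuning, it needs $\tO(\epsilon^{-2-2/(1+\alpha)})$ gradient evaluations or $\tO(\epsilon^{-2-2/(2+\alpha)})$ samples, in any dimension. Both exponents are optimal for dimension-free one-pass methods, the second one among methods that evaluate each sample polynomially many times. Methods that evaluate each sample a bounded number of times still need nearly $\epsilon^{-3}$ evaluations, for every $\alpha$.
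\end{abstract}

\section{Introduction}\label{sec:intro}

Learning from a stream of data and optimizing the output of a random simulation both lead to problems of the form
\begin{equation}\label{pb}
\min_{x\in\R^n}F(x)=\E f(x,\xi),
\end{equation}
where $F$ is smooth, possibly nonconvex, and accessible only through random draws of $f(\cdot,\xi)$. We look for a point with $\|\nabla F(x)\|\le\epsilon$.

Marini, Porcelli and Riccietti \cite{mpr} brought multilevel optimization to this setting. Their fine level is a large sample average. Their coarse levels are small sample averages, corrected by the difference between the fine and the coarse gradient at the current iterate. They note that this is the control variate of SVRG \cite{svrg}, prove almost sure convergence, and observe large savings in experiments. It is natural to ask how much corrected coarse levels can save, and whether a correction at a single point is the right one.

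Without further structure the answer is known. One fine gradient costs about $\epsilon^{-2}$ samples, and variance reduction solves \eqref{pb} with about $\epsilon^{-3}$ \cite{spider,snvrg}. The exponent $3$ is not improved by evaluating each sample at many points \cite{lower}, by higher smoothness in $x$ \cite{second}, or, when evaluations are counted, by storing the samples \cite{reuse}.

Multilevel methods, however, are meant for problems in which the gap between the levels has a simple description. In \eqref{pb} this happens when $f$ depends on $\xi$ mostly through a few features. The errors that a mini-batch makes at different points are then almost linearly related. By evaluating a new mini-batch where accurate gradients are already available, one can predict its error at the current point without knowing the features. Two difficulties arise. Each additional point multiplies the cost of the mini-batch. Moreover, the accurate gradients are themselves noisy, and they are reused along a trajectory that depends on their noise. In this paper we determine what can be gained in spite of both.

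\paragraph{Contributions}
All results hold under Assumptions \ref{hp:basic} and \ref{hp:features} below. The constants in these assumptions, including the decay rate $\alpha\ge1$, are known to the method. The features and the distribution are not, and the samples cannot be inspected.
\begin{itemize}
\item We give a one-pass multilevel method, with polynomial arithmetic cost, that needs $\tO(\epsilon^{-2-2/(1+\alpha)})$ gradient evaluations in any dimension. This improves on $\epsilon^{-3}$ for every $\alpha>1$. As $\alpha$ grows, the exponent tends to that of estimating a single gradient.
\item With another tuning the method needs $\tO(\epsilon^{-2-2/(2+\alpha)})$ samples. For $\alpha=1$, which bounded features always satisfy, this is $\tO(\epsilon^{-8/3})$.
\item We prove matching lower bounds for one-pass methods, in the worst case over the dimension. If each sample may be evaluated $K\ge2$ times, with $K$ at most polynomial in $1/\epsilon$, the optimal number of evaluations is, up to logarithms,
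\[
\epsilon^{-3}K^{-(\alpha-1)/2}+\epsilon^{-2-2/(1+\alpha)} .
\]
For bounded $K$ the exponent stays $3$ even with unlimited storage. Corrections that involve many points are therefore necessary.
\end{itemize}

\paragraph{Related work}
\textit{Multilevel methods.} Corrected coarse models in optimization go back to \cite{nash,gst}. Hierarchies of approximations with prescribed costs and accuracies are analyzed in \cite{hu,paing}. Here no such hierarchy is supplied.

\textit{Structure in the data.} For finite sums, clusters and similarity between the summands improve the constants and the dependence on the number of terms \cite{clusters,tyurin,silage}. Nobile, Raviola and Schaeffer \cite{nobile} build least-squares control variates for stochastic gradients when the distribution is known. The closest idea to ours is the reduced basis control variate of Boyaval and Leli\`evre \cite{boyaval}, analyzed in \cite{blel}. There a parametrized random variable is regressed on its own values at greedily selected parameters, whose means are computed offline from a large sample. We use this device online, where the parameters depend on the earlier sampling errors. The eigenvalue condition is the usual one in kernel regression \cite{caponnetto}. We know of no earlier dimension-free one-pass bound below $\epsilon^{-3}$ for \eqref{pb} under our assumptions.

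\textit{Proof techniques.} The nested gradient estimate is that of \cite{snvrg}. Counting selections by a log-determinant is standard in online sampling \cite{online}, and our control of reuse is in the spirit of the barrier of \cite{bss}. The lower bound uses a chain as in \cite{carmon}, gated vector blocks as in \cite{peng}, and noise confined to the front of the chain as in \cite{lower}. The new ingredients are a matrix that rations the use of old fine estimates, and a multiscale noise for which $j$ evaluations of one sample are worth no more than $j$ separate samples.

\paragraph{Organization of the paper}
Section \ref{sec:method} describes the problem class and the method, which is analyzed in section \ref{sec:conv}. Section \ref{sec:lower} contains the lower bounds, and section \ref{sec:concl} the conclusions.

\section{The multilevel method with learned corrections}\label{sec:method}

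We call the method \name{}, for MUltilevel method with REFerence steps. Gradients are taken in $x$, and $\|\cdot\|_F$ is the Frobenius or Hilbert--Schmidt norm.

\paragraph{Hidden representation of problem \eqref{pb}}
The first assumption is standard. The second describes the structure that the method has to discover.

\begin{assumption}\label{hp:basic}
Each $f(\cdot,\xi)$ is differentiable, and $F(0)-\inf F\le\Delta$. For all $x$ we have $\E\nabla f(x,\xi)=\nabla F(x)$ and $\E\|\nabla f(x,\xi)-\nabla F(x)\|^2\le\sigma^2$.
\end{assumption}

\begin{assumption}\label{hp:features}
There are a measurable map $\phi$ into the unit ball of $\ell_2$ and linear maps $A(x):\ell_2\to\R^n$ such that, for all $x,y,\xi$,
\[
\nabla f(x,\xi)-\nabla f(y,\xi)=(A(x)-A(y))\phi(\xi),\qquad \|A(x)-A(y)\|_F\le L\|x-y\|.
\]
The eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $\Sigma=\E\,\phi(\xi)\phi(\xi)^T$ satisfy $\lambda_j\le j^{-\alpha}$, where $\alpha\ge1$.
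\end{assumption}

In particular $\nabla F$ is $L$-Lipschitz. Since $\tr\Sigma\le1$, the eigenvalue condition is automatic for $\alpha=1$. If $\alpha>1$ and $|\phi_j(\xi)|\le j^{-\alpha/2}$ for all $j$, then a constant multiple of $\phi$ meets the requirements for every distribution of $\xi$. Indeed $k\lambda_{2k}\le\sum_{j>k}\lambda_j\le\sum_{j>k}\E\phi_j^2=O(k^{1-\alpha})$.

\begin{example}\emph{Smooth dependence on latent variables.}
Let $f(x,\xi)=\bar f(x,z(\xi))$ for an unknown $z(\xi)\in[0,1]^D$. Suppose that $\nabla\bar f(x,\cdot)-\nabla\bar f(y,\cdot)$ is continuous and has norm at most $\bar L\|x-y\|$ in the Sobolev space $H^\tau([0,1]^D;\R^n)$, with $\tau>D/2$. Extend these functions to a torus, order its real Fourier basis $(e_j)$ by frequency, and take $\phi_j$ proportional to $j^{-\tau/D}e_j(z)$. Assumption \ref{hp:features} holds with $\alpha=2\tau/D$ and $L=c(\tau,D)\bar L$, for any $n$ and any law of $z$.
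\end{example}

\begin{example}\emph{Simulations with infinitely many random inputs.}
Suppose that there is an expansion $\nabla f(x,\xi)=\sum_{j\ge1}a_j(\xi)\nabla f_j(x)$, where $|a_j|\le1$ and $\nabla f_j$ has Lipschitz constant $O(j^{-s})$, $s>1$. Taking $\phi_j$ proportional to $j^{-\alpha/2}a_j$ gives Assumption \ref{hp:features} for every $1<\alpha<2s-1$. The expansion need not be available.
\end{example}

\paragraph{The cost of a method}
\begin{definition}\label{def:method}
A method draws independent samples $\xi$, which it cannot inspect. An \emph{evaluation} returns $f(x,\xi)$ and $\nabla f(x,\xi)$ for a stored sample and a point $x$. All choices may be random and may depend on all past answers. A discarded sample cannot be recalled.

The \emph{storage} is the number of samples held at a time, and a \emph{one-pass} method has storage one. The \emph{multiplicity} is the largest number of evaluations of one sample. For $\beta\in[0,1]$, the \emph{$\beta$-cost} charges $j^\beta$ for each sample evaluated $j\ge1$ times. Bounds on these three quantities must hold on every run.

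The method \emph{solves} \eqref{pb} if, for every $n$ and every instance satisfying Assumptions \ref{hp:basic} and \ref{hp:features}, it returns $\hat x$ with $\Prob(\|\nabla F(\hat x)\|\le\epsilon)\ge2/3$.
\end{definition}

Thus $\beta=1$ counts evaluations, and $\beta=0$ counts samples as in \cite{lower}. We set
\[
N=\sigma^2/\epsilon^2,\qquad T=L\Delta/\epsilon^2,
\]
and assume $N,T\ge1$. In this notation the classical bound is $O(N+T\sqrt N)$.

\paragraph{The step computation}
\name{} takes normalized steps of length $h$. Every $q$ steps it estimates the gradient from a large batch. In between, level $\ell$ estimates the change of the gradient over blocks of $2^\ell$ steps. Level $0$ is the coarsest. The method has one free integer parameter $\bar d\ge1$, and the others are fixed as follows:
\begin{itemize}
\item $h=\epsilon/(8L)$, and $S$ is the least power of two with $S\ge128T$;
\item $\kappa=10^6(\log_2S)^3$ and $\bar m=\lceil\kappa N\rceil$;
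\item $q=2^{\ell_{\max}}$ is the largest power of two not exceeding $\max\{1,\min\{\sqrt N\,\bar d^{(\alpha-\beta)/2},S/\bar d\}\}$;
\item for $0\le\ell<\ell_{\max}$,
\[
d_\ell=\min\{\bar d,\lfloor2^{\ell/\alpha}\rfloor\},\quad \rho_\ell=d_\ell^{-\alpha},\quad \omega_\ell=2+\ln(1/\rho_\ell),\quad m_\ell=\lceil\kappa4^\ell\rho_\ell\rceil,\quad U_\ell=S/2^{\ell+1}.
\]
\end{itemize}
These choices give
\begin{equation}\label{params}
\rho_\ell\ge2^{-\ell},\qquad m_\ell\rho_\ell\ge\kappa,\qquad \omega_\ell\le\ell_{\max}+2,\qquad U_\ell\ge d_\ell .
\end{equation}
Algorithm \ref{alg:outer} calls level $\ell$ exactly $U_\ell$ times.

\begin{algorithm}[ht]
\caption{\name{}$(\bar d)$}\label{alg:outer}
\begin{algorithmic}[1]
\State Set $x_0=0$. Each level starts with no references.
\For{$k=0,\dots,S-1$}
\If{$q$ divides $k$}
\State Let $g_k$ be the average of $\nabla f(x_k,\xi)$ over $\bar m$ new samples.
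\Else
\State Let $2^\ell$ be the largest power of two dividing $k$.
\State Submit $Y(\xi)=[\nabla f(x_k,\xi)-\nabla f(x_{k-2^\ell},\xi)]/(2^\ell hL)$ to level $\ell$ and receive $\hat y$.
\State Set $g_k=g_{k-2^\ell}+2^\ell hL\,\hat y$.
\EndIf
\State Set $x_{k+1}=x_k-hg_k/\|g_k\|$, or $x_{k+1}=x_k$ if $g_k=0$.
\EndFor
\State Return $\hat x=x_k$ with $k$ uniform in $\{0,\dots,S-1\}$.
\end{algorithmic}
\end{algorithm}

\paragraph{The model choice}
We describe one level and omit the index $\ell$. The level keeps $r$ of the functions submitted to it, called \emph{references}. Each is stored as a pair of points, so it can be evaluated on a new sample. Their stacked values form a vector $X(\xi)\in\R^{rn}$, and $\theta\in\R^{rn}$ is an estimate of $\E X$ from large batches. The coarse estimate of $\E Y$ is
\begin{equation}\label{coarse}
\hat y=\overline Y+C(\theta-\overline X),
\end{equation}
where bars denote averages over one small batch. The second term plays the role of the correction in \cite{mpr}. It now involves all the references, through a fitted matrix $C$.

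The level also keeps a matrix $W$ of order $rn$, which records how much use is left in each combination of references. Using a combination makes it more expensive in later fits. When no good and cheap fit exists, the level pays for a fine estimate and gains a new reference. The details are in Algorithm \ref{alg:level}. For $r=0$ the terms that contain $C$ are absent.

\begin{algorithm}[ht]
\caption{Answer of a level to a submitted function $Y$}\label{alg:level}
\begin{algorithmic}[1]
\State $\bullet$ \textbf{Fit:} Draw new samples $\xi_1,\dots,\xi_m$ and compute the minimizer $C\in\R^{n\times rn}$ of
\[
\mathcal J(C)=\frac1{\rho m}\sum_{i=1}^m\|Y(\xi_i)-CX(\xi_i)\|^2+\tr(CW^{-1}C^T).
\]
\State $\bullet$ \textbf{Coarse answer:} If $\mathcal J(C)\le54$, compute \eqref{coarse} on $m$ further new samples. Replace $W$ by $W-\frac d{108U}C^TC$ and return $\hat y$.
\State $\bullet$ \textbf{Fine answer:} If $\mathcal J(C)>54$ and $r+1\le d\omega$, let $\hat y$ be the average of $Y$ over $\bar m$ new samples. Append $Y$ to the references and $\hat y$ to $\theta$. Replace $W$ by $\operatorname{diag}(W,I_n)$ and return $\hat y$.
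\State $\bullet$ \textbf{Overflow:} In the remaining case return $\hat y=0$.
\end{algorithmic}
\end{algorithm}

The points at which a sample is evaluated are known before it is drawn, so \name{} is a one-pass method. The fit is a linear least-squares problem.

\section{Convergence theory}\label{sec:conv}

Assumptions \ref{hp:basic} and \ref{hp:features} hold throughout this section. We first study a single level, again without the index $\ell$. Its submissions have the form $Y_t=H_t\phi$ with $\|H_t\|_F\le1$, for $t=1,\dots,U$, and $H_t$ may depend on the entire past. Stacking the operators of the references gives $X=B\phi$ with $\|B\|_F^2\le r$.

\begin{definition}
A batch $\xi_1,\dots,\xi_m$ is \emph{representative} if $\widehat\Sigma=\frac1m\sum_i\phi(\xi_i)\phi(\xi_i)^T$ satisfies
\[
\widehat\Sigma\preceq\tfrac32\Sigma+\tfrac12\rho I,\qquad \Sigma\preceq2\widehat\Sigma+\rho I .
\]
We denote by $\mathcal G$ the event that all batches drawn in the fit step, at all levels, are representative.
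\end{definition}

\subsection{Analysis of one level}

We use the following form of the matrix Bernstein inequality \cite[Theorem 7.3.1]{tropp}. Let $Z$ be a sum of independent, centered, symmetric random matrices of norm at most $b$, and let $V\succeq\E Z^2$. Then, for $u\ge\|V\|^{1/2}+b/3$,
\begin{equation}\label{bernstein}
\Prob(\|Z\|\ge u)\le8\,\frac{\tr V}{\|V\|}\exp\Big(-\frac{u^2/2}{\|V\|+bu/3}\Big).
\end{equation}

\begin{lemma}\label{lem:rep}
It holds $\Prob(\mathcal G)\ge11/12$.
\end{lemma}
\begin{proof}
Consider one batch. Put $z_i=(\Sigma+\rho I)^{-1/2}\phi(\xi_i)$, $M=\E z_iz_i^T$ and $Z=\sum_i(z_iz_i^T-M)$. The batch is representative if $\|Z\|\le m/2$. We have $\|z_i\|^2\le1/\rho$, $M\preceq I$, $\tr M\le1/\rho$ and $\E Z^2\preceq(m/\rho)M$.

Let $V$ be $m/\rho$ times the operator obtained by raising the top eigenvalue of $M$ to one. Then $\|V\|=m/\rho$ and $\tr V/\|V\|\le2/\rho$. As $m\rho\ge\kappa$, we may apply \eqref{bernstein} with $b=1/\rho$ and $u=m/2$, which gives
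\[
\Prob(\|Z\|>m/2)\le(16/\rho)e^{-m\rho/10}\le16Se^{-\kappa/10}.
\]
In infinite dimension we apply \eqref{bernstein} on the spans of finitely many eigenvectors of $\Sigma$ and pass to the increasing limit. There are fewer than $S$ batches, and $16S^2e^{-\kappa/10}\le1/12$.
\end{proof}

The next lemma explains the role of $W$. We write $C_t$ for the matrix of a coarse answer, padded with zero columns for the references added later.

\begin{lemma}\label{lem:wear}
On every run $0\prec W\preceq I$, each coarse answer lowers $\ln\det W$ by at most $d/U$, and
\begin{equation}\label{wear}
\sum_{t\ \mathrm{coarse}}C_t^TC_t\preceq\frac{108U}{d}\,I .
\end{equation}
\end{lemma}
\begin{proof}
Assume $0\prec W\preceq I$. A fine answer preserves this. A coarse answer replaces $W$ by $W^{1/2}(I-Z)W^{1/2}$, where $Z=\frac d{108U}W^{-1/2}C^TCW^{-1/2}\succeq0$. Since $\mathcal J(C)\le54$, we have $\tr Z\le d/(2U)\le1/2$. Hence the new matrix is positive definite and $\ln\det(I-Z)\ge-2\tr Z\ge-d/U$. The final value of $W$ is $I-\frac d{108U}\sum_tC_t^TC_t$, which proves \eqref{wear}.
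\end{proof}

We now show that this rationing costs few fine answers.

\begin{lemma}\label{lem:count}
On the event $\mathcal G$ no overflow occurs.
\end{lemma}
\begin{proof}
Let $\Pi$ project onto the first $d$ eigenvectors of $\Sigma$, and put $Q=2I+(2/\rho)\Pi$. Since $\Sigma\preceq\Pi+\rho I$, a representative batch satisfies $\widehat\Sigma/\rho\preceq Q$. Define the finite rank operator $M=Q^{1/2}B^TWBQ^{1/2}$ and
\[
\Phi=\ln\det(I+M)=\ln\det W+\ln\det(W^{-1}+BQB^T).
\]
Initially $\Phi=0$. A coarse answer does not decrease the last term, so it lowers $\Phi$ by at most $d/U$ by Lemma \ref{lem:wear}. The total loss is at most $d$.

Suppose that $Y=H\phi$ has $\min\mathcal J>54$. The formula for the optimal value of ridge regression gives
\[
\tr\big(HQ^{1/2}(I+M)^{-1}Q^{1/2}H^T\big)=\min_C\big\{\|(H-CB)Q^{1/2}\|_F^2+\tr(CW^{-1}C^T)\big\}\ge\min\mathcal J>54 .
\]
Appending $Y$ adds $Q^{1/2}H^THQ^{1/2}$ to $M$. Since $\det(I+Z)\ge1+\tr Z$ for $Z\succeq0$, it raises $\Phi$ by at least $\ln55>4$.

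Consider any such submission up to and including a first overflow, and append it in every case. Let $r$ be the resulting number of references. Then $\Phi\ge4r-d$. On the other hand $W\preceq I$, the map $Z\mapsto\ln\det(I+Z)$ is subadditive on positive semidefinite matrices, and $B\Pi B^T$ has rank at most $d$ and trace at most $r$. Therefore
\[
\Phi\le\ln\det(I+2BB^T)+\ln\det\Big(I+\frac2\rho B\Pi B^T\Big)\le2r+d\ln\Big(1+\frac{2r}{\rho d}\Big).
\]
With $z=r/d$ we get $2z\le1+\ln(1+2z/\rho)\le1+\ln(2/\rho)+z$. Hence $r\le d\omega$, and the submission was not an overflow.
\end{proof}

\begin{lemma}\label{lem:level}
Suppose that $\E_\xi\|Y_t-\E_\xi Y_t\|^2\le s^2$ for all submissions. Then
\[
\E\Big[\mathbf 1_{\mathcal G}\sum_{t=1}^U\|\hat y_t-\E_\xi Y_t\|^2\Big]\le600\,U\omega\Big(\frac{s^2}{\bar m}+\frac\rho m\Big).
\]
\end{lemma}
\begin{proof}
Let $v=\theta-\E_\xi X$ and $B$ take their final values. Their blocks never change once appended. There are at most $d\omega$ fine answers, and each is decided before its samples are drawn. Thus $\E\|v\|^2\le d\omega s^2/\bar m$. The squared errors of the fine answers sum to $\|v\|^2$.

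The error of a coarse answer is $C_tv+\eta_t$. Here $\eta_t$ is the sampling error, on the second batch, of the residual $D_t\phi$ with $D_t=H_t-C_tB$. The matrices $C_t$ may depend on $v$, but \eqref{wear} holds on every run, so
\begin{equation}\label{useofwear}
\sum_t\|C_tv\|^2\le\frac{108U}d\|v\|^2,\qquad \sum_t\|C_tB\|_F^2\le\frac{108U}d\|B\|_F^2\le108U\omega .
\end{equation}
Condition on everything up to the fit at time $t$, and suppose that its batch is representative and that the answer is coarse. Then the conditional mean of $\|\eta_t\|^2$ is at most
\[
\frac1m\tr(D_t\Sigma D_t^T)\le\frac1m\big(2\tr(D_t\widehat\Sigma D_t^T)+\rho\|D_t\|_F^2\big)\le\frac\rho m\big(110+2\|C_tB\|_F^2\big).
\]
We bound $\mathbf 1_{\mathcal G}$ by the indicator that this batch is representative and sum over $t$. By Lemma \ref{lem:count} and \eqref{useofwear}, the quantity in the statement is at most
\[
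\Big(1+\frac{216U}d\Big)\frac{d\omega s^2}{\bar m}+\frac{2\rho}m(110U+216U\omega).
\]
The result follows from $d\le U$ and $\omega\ge2$.
\end{proof}

\subsection{Complexity analysis}

\begin{lemma}\label{lem:grad}
The errors $e_k=g_k-\nabla F(x_k)$ satisfy $\E\big[\mathbf 1_{\mathcal G}\frac1S\sum_{k<S}\|e_k\|^2\big]\le\epsilon^2/256$.
\end{lemma}
\begin{proof}
Passing from $k$ to $k-2^\ell$ clears the lowest nonzero binary digit of $k$. So $e_k$ is the error at the last multiple of $q$ plus at most one error from each level. An error at a multiple of $q$ enters $q$ of the $e_k$, and an error of level $\ell$ enters $2^\ell$ of them.

Counted with these weights, the squared errors at the multiples of $q$ have total mean at most $S\sigma^2/\bar m\le S\epsilon^2/\kappa$. At level $\ell$ we apply Lemma \ref{lem:level} with $s=2\sigma/(2^\ell hL)$. Its contribution on $\mathcal G$ is at most
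\[
2^\ell\cdot600\,U_\ell\omega_\ell\Big(\frac{4\sigma^2}{\bar m}+\frac{4^\ell h^2L^2\rho_\ell}{m_\ell}\Big)\le300S\omega_\ell\Big(4+\frac1{64}\Big)\frac{\epsilon^2}\kappa .
\]
By the Cauchy--Schwarz inequality and \eqref{params}, the quantity in the statement is at most $1300(\ell_{\max}+2)^3\epsilon^2/\kappa$. Since $\log_2S\ge7$, we have $\ell_{\max}+2\le\frac97\log_2S$, and the bound follows.
\end{proof}

In the next statement $\tO$ hides a constant that depends on $\alpha$ and a fixed power of $\log S$.

\begin{theorem}\label{thm:upper}
Let Assumptions \ref{hp:basic} and \ref{hp:features} hold, with $N,T\ge1$, and let $\beta\in[0,1]$. For every integer $\bar d\ge1$, the one-pass method \name{}$(\bar d)$ solves \eqref{pb}. Its multiplicity is at most $4\bar d\log_2S$, and its $\beta$-cost is
\begin{equation}\label{upper}
\tO\big(N\bar d+T\bar d^{\,\beta}+T\sqrt N\,\bar d^{-(\alpha-\beta)/2}\big).
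\end{equation}
\end{theorem}
\begin{proof}
The Lipschitz continuity of $\nabla F$ gives
\[
F(x_{k+1})\le F(x_k)-h\|\nabla F(x_k)\|+2h\|e_k\|+Lh^2/2,
\]
also when $g_k=0$. Summing over $k$ and using Lemma \ref{lem:grad},
\[
\E\big[\mathbf 1_{\mathcal G}\|\nabla F(\hat x)\|\big]\le\frac\Delta{Sh}+\frac{Lh}2+\frac{2\epsilon}{16}\le\frac\epsilon4 .
\]
By Markov's inequality and Lemma \ref{lem:rep}, the probability of failure is at most $1/4+1/12=1/3$.

A sample at level $\ell$ is evaluated at most $2(d_\ell\omega_\ell+1)\le4d_\ell\log_2S$ times. The estimates at the multiples of $q$ cost $\bar mS/q=\tO(N\bar d+T\sqrt N\,\bar d^{-(\alpha-\beta)/2})$. The large batches of the fine answers cost at most $2\bar m\sum_\ell d_\ell\omega_\ell=\tO(N\bar d)$. The small batches of level $\ell$ cost at most
\[
2U_\ell m_\ell(4d_\ell\log_2S)^\beta=\tO\big(T\,2^\ell d_\ell^{\,\beta-\alpha}\big).
\]
If $d_\ell=\bar d$, this is within the last term of \eqref{upper}, because $2^\ell<q$. Otherwise $2^\ell\le(2d_\ell)^\alpha$, and it is within the second term.
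\end{proof}

\section{Lower complexity bounds}\label{sec:lower}

We build a problem with $R$ hidden vectors that must be found in order. The noise that covers one of them can be predicted from the noise that covers the earlier ones, but only at a cost that cancels the benefit.

Fix a multiplicity $K\ge1$ and put $\nu=\lceil100\ln(2KN)\rceil$. The construction depends on an integer $R$, a power of two $J$ and a number $\Gamma$ such that
\begin{equation}\label{lbparams}
1\le R\le N,\qquad \min\{K,R\}\le J\le2R,\qquad 1\le\Gamma\le N.
\end{equation}
We use the standard Chernoff bounds for a chi-square variable $Z_D$ with $D$ degrees of freedom:
\begin{equation}\label{chisq}
\Prob(Z_D\le4D/9)\le e^{-D/8},\qquad \Prob(Z_D\ge4D)\le e^{-D/8}.
\end{equation}

\paragraph{The objective}
Write $x=(x_1,\dots,x_R)$ with blocks $x_t\in\R^\nu$, and let $u_1,\dots,u_R\in\R^\nu$. Let $\psi(z)=\varrho(\|z\|)z/\|z\|$, where $\varrho\le5$ is a fixed smooth, concave, nondecreasing function, equal to the identity on $[0,4]$ and eventually constant. Then $\|\psi\|\le5$, $\|\psi'\|\le1$, and $\psi''$ is bounded independently of $\nu$.

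Let $\chi_t$ and $\bar\chi_t$ be fixed smooth nonincreasing functions of $\|x_t-u_t\|$. The first equals $1$ up to $1/5$ and $0$ from $1/4$. The second equals $1$ up to $1/4$ and $0$ from $1/3$. With $\chi_0=1$, define
\[
F(x)=\frac12\|x\|^2-\sum_{t=1}^R\chi_{t-1}(x)\big(10+\langle u_t,\psi(x_t)\rangle\big).
\]

\begin{lemma}\label{lem:chain}
Let $\max_t\|u_t\|\le2$. Then $F(0)-\inf F\le20R$, and $\|\nabla^2F\|$ is bounded by an absolute constant. If $\|\nabla F(x)\|\le1/5$, then $\|x_t-u_t\|\le1/5$ for all $t$.
\end{lemma}
\begin{proof}
Each term of the sum lies in $[0,20]$, and the Hessian is block tridiagonal with bounded blocks. This proves the first two claims. Let $t$ be the first index with $\|x_t-u_t\|>1/5$, so that $\chi_{t-1}(x)=1$. If $\|x_t\|\le4$, then $\nabla_{x_t}F=(1+a)(x_t-u_t)$, where $a\ge0$ comes from the derivative of $\chi_t$. Its norm exceeds $1/5$. If $\|x_t\|>4$, then $\chi_t$ vanishes near $x$, and $\|\nabla_{x_t}F\|\ge\|x_t\|-\|u_t\|>2$.
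\end{proof}

\paragraph{The noise}
Let $\mathcal D=\{1,2,4,\dots,J\}$, so that $|\mathcal D|\le\nu$. For each $k\in\mathcal D$ there are vectors $w_{k,1},\dots,w_{k,R}\in\R^{k\nu}$ with
\begin{equation}\label{spread}
\|w_{k,t}\|^2\le4,\qquad \operatorname{dist}\big(w_{k,t},\operatorname{span}\{w_{k,s}:s\in\mathcal S\}\big)^2\ge\tfrac13\quad\text{whenever }t\notin\mathcal S,\ |\mathcal S|<k.
\end{equation}
To see this, draw them independently from $\mathcal N(0,I/(k\nu))$. The squared distance times $k\nu$ is chi-square with at least $3k\nu/4$ degrees of freedom, and there are at most $R^k$ pairs $(t,\mathcal S)$. By \eqref{chisq}, property \eqref{spread} fails with probability at most $Re^{-k\nu/8}+R^ke^{-3k\nu/32}<1$.

A sample is a family $\xi=(G_k)_{k\in\mathcal D}$ of independent standard Gaussian matrices $G_k\in\R^{k\nu\times\nu}$. It is \emph{truncated}, that is, replaced by zero, if $\|G_k\|_F^2>4k\nu^2$ for some $k$. This has probability at most $\nu e^{-\nu^2/8}\le e^{-\nu/8}$. Set
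\[
\zeta_t(\xi)=\sqrt{6\Gamma/\nu}\,\sum_{k\in\mathcal D}k^{-\beta/2}G_k^Tw_{k,t}\in\R^\nu .
\]
Without truncation, the $\nu$ coordinates of $(\zeta_t)_t$ are independent copies of one Gaussian vector. For each coordinate $l$,
\begin{equation}\label{condvar}
\operatorname{Var}\big(\zeta_{t,l}\mid\zeta_{s,l},\ s\in\mathcal S\big)\ge\frac\Gamma{\nu j^\beta}\qquad\text{if }t\notin\mathcal S,\ j=|\mathcal S|+1\le J .
\end{equation}
Indeed, choose $k\in\mathcal D$ with $j\le k<2j$ and condition also on all $G_{k'}$ with $k'\ne k$. By \eqref{spread} the remaining variance is at least $2\Gamma/(\nu k^\beta)$.

Let $\vartheta$ be a fixed smooth function with $\vartheta(0)=1$ and $\vartheta=0$ on $[1/2,\infty)$. The sample functions are
\[
f(x,\xi)=F(x)-\sum_{t=1}^R\pi_t(x)\langle\zeta_t(\xi),\psi(x_t)\rangle,\qquad \pi_t=\chi_{t-1}\,\vartheta\Big(\sum_{s\ge t}\bar\chi_s\Big).
\]
The closed supports of the $\pi_t$ are pairwise disjoint. In fact, if $t<t'$ and $x$ lies in the support of $\pi_{t'}$, then $\bar\chi_{t'-1}(x)=1$, so $\pi_t$ vanishes near $x$.

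\begin{lemma}\label{lem:class}
Let $\max_t\|u_t\|\le2$. There are an absolute constant $c_1\ge1$ and a constant $c_2=c_2(\alpha)$ such that $f$ satisfies Assumptions \ref{hp:basic} and \ref{hp:features} with the constants
\[
\Delta_0=20R,\qquad \sigma_0^2=c_1\Gamma\nu,\qquad L_0=c_2\sqrt\Gamma\,\nu^{\alpha+1}J^{(\alpha-\beta)/2}.
\]
\end{lemma}
\begin{proof}
The function $a_t=\sum_{s\ge t}\bar\chi_s$ is nonnegative. Its Hessian is block diagonal, with norm at most an absolute constant $b$. Hence $\|\nabla a_t\|^2\le2ba_t$. As $\vartheta(a_t)$ varies only where $a_t\le1/2$, the function $\pi_t$ and its first two derivatives are bounded by absolute constants.

The truncated sample has a symmetric law, so $\E f=F$. At any point at most one $\pi_t$ contributes, and $\E\|\zeta_t\|^2\le24\Gamma|\mathcal D|$. This gives $\sigma_0^2$, and Lemma \ref{lem:chain} gives $\Delta_0$.

Take $\phi(\xi)=\big(\frac12,(\sqrt{\mu_k}\,G_k)_{k\in\mathcal D}\big)$ with $\mu_k=(2k\nu^2)^{-\alpha}/(4\nu)$. By truncation, $\|\phi\|^2\le\frac14+|\mathcal D|/(2\nu)\le1$. The matrix $\Sigma$ is dominated by the diagonal matrix with entries $1/4$ and $\mu_k$, the latter repeated $k\nu^2$ times. The last occurrence of $\mu_k$ has index at most $2k\nu^2$, so $\lambda_j\le j^{-\alpha}$.

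Finally $\nabla f(x,\xi)=A(x)\phi(\xi)$. The first column of $A(x)$ is $2\nabla F(x)$, and the column for the entry $(i,l)$ of $G_k$ is
\[
-\Big(\frac{6\Gamma}{\nu k^\beta\mu_k}\Big)^{1/2}\sum_t(w_{k,t})_i\,\nabla\big(\pi_t(x)\psi_l(x_t)\big).
\]
Again at most one $t$ contributes at each point. So the derivative of $A$ in a unit direction has squared Frobenius norm $O(1+\Gamma\sum_kk^{-\beta}\mu_k^{-1})$. This is at most $L_0^2$ for a suitable $c_2$.
\end{proof}

\paragraph{The information gained by a method}
\begin{lemma}\label{lem:info}
Consider a method of multiplicity at most $K$, and suppose that either
\begin{itemize}
\item[(i)] its storage is at most $\Gamma/J$ and its $\beta$-cost is at most $\Gamma R$, or
\item[(ii)] $\beta=0$ and it makes at most $\Gamma R$ evaluations.
\end{itemize}
Then, for some $u_1,\dots,u_R$ of norm at most $2$, its output satisfies $\Prob(\|\nabla F(\hat x)\|\le1/5)\le1/2$.
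\end{lemma}
\begin{proof}
Draw the $u_t$ independently from $\mathcal N(0,I/\nu)$. We run the method in an auxiliary experiment with untruncated samples. The experiment has a \emph{front} $t$, initially $1$, and $u_1,\dots,u_{t-1}$ are public.

Evaluations are answered with the function $f^{[t]}$, obtained from $f$ by replacing $\chi_s$ and $\bar\chi_s$ by zero for all $s\ge t$. In $f^{[t]}$ the terms of index larger than $t$ vanish, and $\pi_t$ becomes $\chi_{t-1}$. So $u_t$ enters only through $\chi_{t-1}\langle u_t+\zeta_t,\psi(x_t)\rangle$. The modified functions $\pi_1,\dots,\pi_t$ depend only on public vectors and still have disjoint supports. Hence the answer at $x$ is determined by the public vectors and by one vector $u_s+\zeta_s(\xi)$, where $s\le t$ is a function of $x$ and of the public vectors. We reveal that vector.

Let $\mathcal S_i$ be the set of indices revealed so far for the $i$-th sample. Then $|\mathcal S_i|\le\min\{K,R\}\le J$. Put
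\[
\mathcal I=\sum_{i:\ t\in\mathcal S_i}|\mathcal S_i|^\beta .
\]
As soon as an answer makes $\mathcal I>3\Gamma$, we make $u_t$ public and advance the front. The new front has $\mathcal I=0$.

\emph{The front never passes $R$.} In case (i), the samples already stored when the front reached $t$ contribute at most $(\Gamma/J)J=\Gamma$ to $\mathcal I$. An advance therefore requires a $\beta$-cost above $2\Gamma$ on samples drawn while the front is $t$. These sets of samples are disjoint for different $t$. In case (ii), an evaluation raises $\mathcal I$ by at most one, so an advance requires more than $3\Gamma$ evaluations. In both cases $R$ advances exceed the budget.

\emph{The hidden vectors are not found.} Each revealed quantity is a linear function of the Gaussian variables, selected on the basis of earlier revealed quantities and of the method's own randomness. Conditional laws are therefore the same as for a selection fixed in advance. By \eqref{condvar}, a sample with $t\in\mathcal S_i$ provides an observation of each coordinate of $u_t$ with independent Gaussian error of variance at least $\Gamma/(\nu|\mathcal S_i|^\beta)$. The other samples carry no information on $u_t$.

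Thus, whenever the method chooses a point $x$, including its output, $u_t$ is conditionally an isotropic Gaussian vector with precision at most $\nu(1+\mathcal I/\Gamma)\le4\nu$. The $u_s$ with $s>t$ keep their prior law. Among balls of a given radius, the one centered at the mean has the largest Gaussian measure. So \eqref{chisq} gives
\[
\Prob(\|x_s-u_s\|\le1/3\mid\text{past})\le e^{-\nu/8}\qquad\text{for each }s\ge t.
\]

\emph{Conclusion.} The method evaluates at most $N^2$ samples and chooses at most $KN^2+1$ points. Call a run bad if one of the events just bounded occurs, if an evaluated sample should have been truncated, or if some $\|u_t\|>2$. A run is bad with probability at most $4KN^3e^{-\nu/8}\le2^{-10}$. On all other runs $f^{[t]}=f$ near each evaluated point, so the auxiliary and the real experiment coincide. On these runs $\|\hat x_R-u_R\|>1/3$, and Lemma \ref{lem:chain} gives $\|\nabla F(\hat x)\|>1/5$. Averaging over the $u$ with $\max_t\|u_t\|\le2$ proves the claim.
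\end{proof}

To state the result, define
\[
K_\beta=\Big(\frac{L\Delta}{\sigma\epsilon}\Big)^{2/(2+\alpha-\beta)},\qquad \mathcal C_\beta(K)=\frac{L\Delta\sigma}{\epsilon^3}\min\{K,K_\beta\}^{-(\alpha-\beta)/2}.
\]
Note that $\mathcal C_\beta(K)\ge NK_\beta$, with equality for $K\ge K_\beta$.

\begin{theorem}\label{thm:lower}
For each $\alpha\ge1$ there is $c>0$ with the following property. Let $\beta\in[0,1]$, $K\ge1$, $\epsilon^2\le L\Delta\le\sigma^2$ and $\nu=\lceil100\ln(2KN)\rceil$, and suppose that $K_\beta\ge\nu^{\alpha+1}/c$. Consider a method of multiplicity at most $K$ that solves \eqref{pb} in the sense of Definition \ref{def:method}.
\begin{itemize}
\item[(i)] If its storage is at most $\sigma/\epsilon$, its worst-case $\beta$-cost exceeds $c^2\nu^{-\alpha-2}\mathcal C_\beta(K)$.
\item[(ii)] For $\beta=0$ and any storage, its worst-case number of evaluations exceeds $c^2\nu^{-\alpha-2}\mathcal C_0(K)$.
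\end{itemize}
\end{theorem}
\begin{proof}
Let $K'=\min\{K,K_\beta\}$, let $c\le1/(50c_1)$, and choose
\[
\Gamma=\frac N{25c_1\nu},\qquad R=\big\lfloor c\,\nu^{-\alpha-1}\mathcal C_\beta(K)/N\big\rfloor\ge1 .
\]
Let $J$ be the least power of two with $J\ge\min\{K,R\}$. If $K>K_\beta$, then $R\le K_\beta$, so in all cases $J\le2K'$. Since $\mathcal C_\beta(K)\le T\sqrt N$ and $T\le N$, we have $R\le c\nu^{-2}\sqrt N$. Therefore $J\sqrt N\le2R\sqrt N\le\Gamma$, and \eqref{lbparams} holds.

Consider the rescaled functions $5\epsilon s\,f(x/s,\xi)$ with $s=5\epsilon L_0/L$. By Lemma \ref{lem:class} they satisfy Assumption \ref{hp:features} with constant $L$, and their gradient variance is at most $25\epsilon^2\sigma_0^2=\sigma^2$. Their initial gap is at most $500RL_0\epsilon^2/L$. As $RL_0\le2^{\alpha/2}c_2\,c\,T$, this is at most $\Delta$ when $c$ is small enough.

A point $x$ is $\epsilon$-stationary for the rescaled problem exactly when $\|\nabla F(x/s)\|\le1/5$. Moreover $\sigma/\epsilon=\sqrt N\le\Gamma/J$. By Lemma \ref{lem:info}, the cost in (i) and the number of evaluations in (ii) must exceed
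\[
\Gamma R\ge\frac c{50c_1}\nu^{-\alpha-2}\mathcal C_\beta(K)\ge c^2\nu^{-\alpha-2}\mathcal C_\beta(K).\qedhere
\]
\end{proof}

The two theorems together determine the complexity of one-pass methods.

\begin{corollary}\label{cor}
Fix $L,\Delta,\sigma>0$, $\alpha\ge1$ and $\beta\in[0,1]$. Let $\epsilon\to0$, and let $K\ge2$ be bounded by a fixed power of $1/\epsilon$. Under Assumptions \ref{hp:basic} and \ref{hp:features}, the least $\beta$-cost of a one-pass method of multiplicity at most $K$ that solves \eqref{pb} is
\[
\epsilon^{-3}K^{-(\alpha-\beta)/2}+\epsilon^{-2-2/(2+\alpha-\beta)},
\]
up to constants and powers of $\log(1/\epsilon)$. The same holds for storage up to $\sigma/\epsilon$.
\end{corollary}
\begin{proof}
For the lower bound, apply Theorem \ref{thm:lower}(i) with $\Delta$ replaced by $\min\{\Delta,\sigma^2/L\}$. For the upper bound, if $K\ge4\log_2S$, apply Theorem \ref{thm:upper} with $\bar d=\lfloor\min\{K/(4\log_2S),K_\beta\}\rfloor$. For smaller $K$ the claimed cost is $\epsilon^{-3}$ up to logarithms. It is attained by SPIDER \cite{spider}, a one-pass method of multiplicity two that uses $O(N+T\sqrt N)$ samples.
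\end{proof}

For $\beta=1$ the upper restriction on $K$ can be dropped, because the multiplicity never exceeds the cost.

\begin{remark}
For bounded $K$, Theorem \ref{thm:lower}(ii) gives $\epsilon^{-3}$ evaluations up to logarithms, for every $\alpha$ and any storage. This covers the scheme of \cite{mpr} when it draws new samples at each fine iteration and uses a bounded number of levels and of coarse iterations. No other choice of its sample sizes or step sizes can lower the exponent below $3$ on this class.
\end{remark}

\section{Conclusions}\label{sec:concl}

When the dependence of the loss on the sample has a hidden spectral decay, a coarse level can be corrected much more effectively than by matching one gradient. A one-pass multilevel method that learns its corrections from past steps needs $\tO(\epsilon^{-2-2/(1+\alpha)})$ evaluations or, with another tuning, $\tO(\epsilon^{-2-2/(2+\alpha)})$ samples. Corollary \ref{cor} shows that these rates, and the whole trade-off with the multiplicity, are optimal up to logarithms in the one-pass black-box model.

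Our bounds count samples and evaluations. The linear algebra involves matrices of order $\tO(\bar dn)$, so the method is of practical interest only when evaluations are expensive, and we have not tested it numerically. It also needs the constants $L,\Delta,\sigma,\alpha$. An automatic choice, as in \cite{mpr}, would be desirable. Finally, for methods with unlimited storage, Theorems \ref{thm:upper} and \ref{thm:lower}(ii) place the optimal exponent for evaluations between $2+2/(2+\alpha)$ and $2+2/(1+\alpha)$. We have not determined its value.

\end{document}
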